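# Leverage Is Enough: A Global Output-Space Analysis of Gradient-Based Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Mohammadi Amiri and Magdon-Ismail expressed the output gap between GradDiff and retraining in ridge regression through two leverage matrices. For cross-entropy they gave a local predictor, and for NPO and SimNPO they froze the sample weights. We prove a global gap theorem that covers softmax cross-entropy and the true NPO and SimNPO objectives, and that contains their theorem as its zero-error case. Its hypotheses are $s<1$ and $\chi<1$, where $s$ measures forget self-leverage and $\chi$ measures retain cross-leverage at a single model. Every stationary point then obeys one gap formula, with an error bound computable before unlearning. With leverage taken at the retrained model and $\chi\le1/2$, the mean forget-logit error is at most $30s\chi/(1-s)$, whatever the dimension, sample sizes, number of classes or regularization. Both thresholds are sharp. Above $s=1$ it is NP-hard to improve on the zero predictor by any constant factor, and above $\chi=1$ the error can be unbounded. The order $s\chi$ is also optimal. The theorem extends to mean-field two-layer networks and, with an additive term, to finite networks with slowly varying Jacobians.

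## 1 Introduction

An unlearning method should return a model that behaves like one retrained without the forget data. GradDiff, NPO and SimNPO [2, 3, 4] optimize a different objective, which rewards a large forget loss. This creates a gap between their outputs and those of the retrained model.

Zhao et al. [1, Theorem 2] computed this gap for GradDiff in ridge regression. With a factor $1/n$ absorbed into their leverage matrices, their theorem says that if $\rho\lambda_{\max}(K_{ff})<1$, then the gap on inputs $X_a$ is
$$\rho\,K_{af}(I-\rho K_{ff})^{-1}e_f^-,$$
where $e_f^-$ is the forget residual of the retrained model. The gap can also be computed from the original model alone.

In practice these methods use cross-entropy. There, [1, Proposition 2] gives a Taylor predictor whose error bound involves the unknown displacement. That bound applies only in a neighborhood of the retrained model, and the objective is in general nonconvex, even for a linear classifier. So it does not tell us where a run will end.

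We show that the two leverage matrices control all stationary points at once. Cross-leverage acquires a second role: besides transferring the forget residual to retain outputs, it bounds the error of the gap formula.

The contributions are as follows.

1. **Global gap formula.** Theorem 1 gives the gap of every stationary point of GradDiff, NPO and SimNPO, for either loss. It assumes neither convexity of the unlearning objective nor closeness to the retrained model.
2. **Sharp thresholds.** Theorem 2 shows that neither threshold can be raised and that the order of the error is optimal.
3. **Nonlinear models.** Propositions 1 and 2 carry the global statement to two classes of neural networks.

## 2 Related Work

### 2.1 Gradient-based unlearning

The setting, the leverage matrices and the notion of an effective residual come from [1], which is the closest work. Mavrothalassitis et al. [5] show that dependence between the forget and retain sets can make descent-ascent fail in logistic regression. Chang and Khanna [6] derive stability thresholds for linearized unlearning dynamics. Xie et al. [7] obtain minimax rates for squared-loss unlearning. We know of no earlier gap formula that covers all stationary points under cross-entropy on arbitrary data.

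### 2.2 Accuracy of linear response

Error bounds for influence functions and Newton steps typically assume a curvature lower bound on the whole domain [8, 9], or derive one from self-concordance [10]. Rubinstein and Hopkins [11] need curvature only on a neighborhood of the Newton step. Our Lemma 2 needs no curvature bound on a neighborhood. Its hypothesis concerns only the predicted changes in the retain logits.

Two ingredients are borrowed. Bounding the distance to an optimum through a dual feasible point is standard, for example in safe screening [12]. Treating most of a loss as quadratic while keeping one sample's loss exact is the leave-one-out device of [13, 14]. Equation (7) is a many-sample analogue of that device with negative weights.

### 2.3 Hardness at spectral thresholds

Mean-field Ising optimization is NP-hard in general [15], and Ising sampling becomes hard at a spectral threshold [16]. These results motivate Theorem 2(a). Our reduction starts from Partition, as in [17], and repeats a coordinate so that an approximation must reveal it, as in work on approximating NP witnesses [18].

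## 3 Problem Setup

There are $n$ samples, split into a retain set $\mathcal D_r$ and a forget set $\mathcal D_f$ of size $m$. Until Section 4.3 the model is affine in its parameters:
$$f(\theta,x)=f_0(x)+J(x)\theta\in\mathbb R^c .$$
This includes linear classifiers on fixed features and linearized networks. Subscripts $r,f,a$ denote stacking over the retain set, the forget set and an evaluation set. The index $i$ runs over $\mathcal D_r$ and $j$ runs over $\mathcal D_f$.

The loss is either the squared loss $\frac12\|z-y\|^2$ or the cross-entropy $\log\sum_ke^{z_k}-z_y$. We write $\ell_i(z)=\ell(z,y_i)$. Then $0\preceq\nabla^2\ell_i\preceq LI$, with $L=1$ for squared loss and $L=\frac12$ for cross-entropy. For cross-entropy, also $\|\nabla\ell_i\|\le\sqrt2$. Unmarked norms are Euclidean.

**The gold standard.** For $\lambda>0$, the retrained model $\theta_r^\star$ minimizes
$$\mathcal R(\theta)=\frac1n\sum_i\ell_i(f(\theta,x_i))+\frac\lambda2\|\theta\|^2. \tag{1}$$
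The original model $\theta^\star$ minimizes the same expression with the sum taken over all samples. The *gap* of $\theta$ on $X_a$ is $f_a(\theta)-f_a(\theta_r^\star)$.

**Gradient-objective unlearning.** For $\rho>0$, the methods seek stationary points of
$$\mathcal U_\rho(\theta)=\mathcal R(\theta)-\frac\rho nG(f_f(\theta)),\qquad G(z)=\sum_jG_j(z_j). \tag{2}$$
GradDiff has $G_j=\ell_j$. NPO and SimNPO have $G_j=\beta^{-1}\log\sigma(\beta(\ell_j-\bar\ell_j))$, where $\sigma$ is the sigmoid, $\beta>0$, and $\bar\ell_j$ is a reference loss or a fixed margin. Put $g=\nabla G$ and $w_j=\sigma(-\beta(\ell_j-\bar\ell_j))$, with $w_j=1$ and $\beta=0$ for GradDiff. Then
$$g_j=w_j\nabla\ell_j,\qquad \nabla^2G_j=w_j\nabla^2\ell_j-\beta w_j(1-w_j)\nabla\ell_j\nabla\ell_j^\top\preceq LI. \tag{3}$$
The weights $w_j$ depend on $\theta$ throughout.

**Anchors and leverage.** All diagnostics are computed at one *anchor* $\theta^\circ$, which may be $\theta_r^\star$ or $\theta^\star$. In both cases $n\nabla\mathcal R(\theta^\circ)=J_f^\top u^\circ$. At $\theta_r^\star$ we take $u^\circ=0$, and at $\theta^\star$ we take $u_j^\circ=-\nabla\ell_j(f(\theta^\star,x_j))$.

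Let $z^\circ=f_f(\theta^\circ)$ and $B_i=\nabla^2\ell_i(f(\theta^\circ,x_i))$. Define
$$A=n\nabla^2\mathcal R(\theta^\circ)=\sum_iJ_i^\top B_iJ_i+n\lambda I,\qquad K_{ab}=J_aA^{-1}J_b^\top. \tag{4}$$
We abbreviate $K=K_{ff}$ and $\kappa=\lambda_{\max}(K)$, and write $\|x\|_S=(x^\top Sx)^{1/2}$ for $S\succeq0$. The *self-leverage number* is
$$s=\rho L\kappa. \tag{5}$$

For cross-entropy, let $p_i$ be the anchor's probability vector on retain sample $i$. For stacked retain logits $t$ and a stacked forget vector $u$, put
$$|t|_r=\max_{i,k}|t_{ik}-\langle p_i,t_i\rangle|,\qquad \|u\|_{2,\infty}=\max_j\|u_j\|.$$
Let $M=\sqrt2\rho+\|u^\circ\|_{2,\infty}$, and let $\mathbf 1_k$ be the $k$th basis vector. The *cross-leverage number* is
$$\chi=\max_{\|u\|_{2,\infty}\le M}|K_{rf}u|_r=M\max_{i,k}\sum_j\|K_{ij}^\top(\mathbf 1_k-p_i)\|. \tag{6}$$
For squared loss we set $|\cdot|_r=0$ and $\chi=0$. Whenever $\chi<1$, we write $\varepsilon=\chi/(1-\chi)$.

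## 4 Output-Space Gap Analysis

We first prove the gap formula, then show that it is sharp, and finally extend it to networks.

### 4.1 Global gap formula

The *effective residual* $\hat u\in\mathbb R^{mc}$ is defined by
$$\hat u=\rho\,g\big(z^\circ+K(\hat u-u^\circ)\big). \tag{7}$$

**Lemma 1 (Effective residual).** *If $s<1$, then (7) has exactly one solution. Moreover, every $u\in\mathbb R^{mc}$ satisfies*
$$\|u-\hat u\|_K\le\frac{\|u-\rho g(z^\circ+K(u-u^\circ))\|_K}{1-s}.$$

The proof is in Appendix A.2. Solving (7) is a strongly convex problem in $mc$ variables. For GradDiff, plain iteration of (7) is a contraction with ratio $s$.

The main technical step is that cross-leverage controls how far the response of the retain objective is from linear.

**Lemma 2 (Retain response).** *Suppose $\chi<1$ and $n\nabla\mathcal R(\theta)=J_f^\top u$. For cross-entropy, suppose also that $\|u-u^\circ\|_{2,\infty}\le M$. Put $V_u=\|u-u^\circ\|_K$. Then, for every evaluation set $X_a$ and every test vector $\xi$,*
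$$\big|\langle\xi,\ f_a(\theta)-f_a(\theta^\circ)-K_{af}(u-u^\circ)\rangle\big|\le2\varepsilon V_u\|\xi\|_{K_{aa}}+\frac{\varepsilon^2V_u^2}4\,|K_{ra}\xi|_r. \tag{8}$$

The proof is in Appendix A.3. When $\chi<1$, the linearly extrapolated retain probabilities are still probability vectors. They define an affine lower bound on the retain loss that is valid on the whole parameter space.

**Theorem 1 (Global output gap).** *Suppose $s<1$ and $\chi<1$. Let $\theta$ be any stationary point of the GradDiff, NPO or SimNPO objective (2). Then, for every $X_a$ and $\xi$,*
$$\boxed{\ \big|\langle\xi,\ f_a(\theta)-f_a(\theta_r^\star)-K_{af}\hat u\rangle\big|\le\frac{5\varepsilon V}{1-s}\,\|\xi\|_{K_{aa}}+\frac{\varepsilon^2V^2}4\,|K_{ra}\xi|_r.\ } \tag{9}$$
*For cross-entropy one may always take $V=\|u^\circ\|_K+M\sqrt{m\kappa}$. For either loss, if $6\varepsilon\le1-s$, one may take $V=\|u^\circ\|_K+2\|\hat u-u^\circ\|_K$.*

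The proof is in Appendix A.4. With the anchor $\theta^\star$, both the prediction and its error bound are computable without retraining or unlearning.

For squared loss $\varepsilon=0$, so the gap is exactly $K_{af}\hat u$. Let $e_f^-$ and $e_f^+$ be the forget residuals at $\theta_r^\star$ and $\theta^\star$. For GradDiff, solving (7) at the two anchors gives
$$\hat u=\rho(I-\rho K)^{-1}e_f^-\qquad\text{and}\qquad\hat u=\rho(I-\rho K)^{-1}(I+K)e_f^+.$$
These are the two forms of [1, Theorem 2], under the same hypothesis. For NPO and SimNPO with squared loss, (7) replaces the frozen-weight formulas of [1] by an exact one.

For GradDiff with cross-entropy, linearizing $g$ in (7) at the anchor $\theta_r^\star$ gives the predictor of [1, Proposition 2]. Lemma 1 and Theorem 1 therefore supply a computable error bound for that predictor as well. Our condition $s<1$ reads $\rho\kappa<2$, which matches the range over which [1] observed locality empirically.

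Two corollaries follow. The first treats the forget and retain sets, and the second identifies the branch that a run reaches.

**Corollary 1 (Forget and retain outputs).** *Take cross-entropy and the anchor $\theta_r^\star$, with $s<1$ and $\chi\le\frac12$. Every stationary point $\theta$ satisfies*
$$\frac1m\sum_j\big\|f(\theta,x_j)-f(\theta_r^\star,x_j)-(K\hat u)_j\big\|\le\frac{30\,s\chi}{1-s}. \tag{10}$$
*With $V$ as in Theorem 1, its retain probabilities $p_i(\theta)$ satisfy*
$$\Big(\sum_i\|p_i(\theta)-p_i-B_iK_{if}\hat u\|_1^2\Big)^{1/2}\le\frac{4\varepsilon V}{1-s}. \tag{11}$$

**Corollary 2 (A single branch).** *Take cross-entropy and either anchor, with $\chi<1$. Put $h=\max_{i,k}\|\mathbf 1_k-p_i\|_{K_{ii}}^2$ and $\omega=\varepsilon M\sqrt{m\kappa h}$. If*
$$s\,\exp(2\chi+4\omega+\omega^2/2)<1,$$
*then $\mathcal U_\rho$ has exactly one stationary point. Gradient flow converges to it from every initialization. It is joined to $\theta_r^\star$ by a continuous branch of stationary points of $\mathcal U_{\rho'}$, $0\le\rho'\le\rho$.*

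Both proofs are in Appendix A.5.

### 4.2 Sharpness of the two conditions

**Theorem 2 (Sharpness).** *Consider GradDiff with two-class cross-entropy and the anchor $\theta_r^\star$.*

*(a) Fix $\bar s>1$ and $\gamma\in(0,1)$. Suppose a polynomial-time algorithm, on every rational instance with $s\le\bar s$ and $\chi=0$, returns $\widehat Z$ with $\|\widehat Z-Z\|\le(1-\gamma)\|Z\|$, where $Z$ is the forget gap of some global minimizer of $\mathcal U_\rho$. Then $\mathrm P=\mathrm{NP}$.*

*(b) Fix $s\in(0,1)$ and $\chi>1$. There is a sequence of instances with these two numbers and $m=1$ along which $\rho$ and the leverage matrices converge, while the forget gap of every global minimizer tends to infinity in norm.*

*(c) Fix $s\in(0,\frac14]$ and $\chi\in(0,1)$. There are two instances with these two numbers and $m=1$ that share $\rho$, the forget sample, $z^\circ$ and all leverage matrices. Each has a unique stationary point, and the two forget gaps are at distance at least $s\chi/8$.*

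The proof is in Appendix A.6. The zero predictor has relative error $1$, so (a) rules out any constant-factor improvement on it. By contrast, for $s<1$ and $\chi=0$, Theorem 1 gives the gap exactly. By (c), no formula built from the leverage matrices and the forget outputs can improve (10) by more than a constant factor when $s\le\frac14$ and $\chi\le\frac12$.

### 4.3 Nonlinear models

In this subsection the loss is cross-entropy.

**Mean-field networks.** A two-layer network with trainable features, in the mean-field limit [19], is $f(\mu,x)=\int\psi(w,x)\,\mu(dw)$. Here $\mu$ is the distribution of neurons, and $\psi$ is bounded and measurable with values in $\mathbb R^c$. The ridge penalty is replaced by $\lambda\,\mathrm{KL}(\mu\|\pi)$ for a prior $\pi$. The condition $n\nabla\mathcal R=J_f^\top u$ becomes the Gibbs equation
$$n\lambda\log\frac{d\mu}{d\pi}+\sum_i\langle\nabla\ell_i(f(\mu,x_i)),\psi(\cdot,x_i)\rangle=\sum_j\langle u_j,\psi(\cdot,x_j)\rangle+\text{const}. \tag{12}$$
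The retrained model satisfies (12) with $u=0$, and the anchor $\mu^\circ$ satisfies it with $u=u^\circ$. A stationary point of unlearning is a solution with $u=\rho g(f_f(\mu))$.

On the mean-zero functions in $L^2(\mu^\circ)$, define $J(x)\Delta=\int\psi(\cdot,x)\Delta\,d\mu^\circ$. Define $A=\sum_iJ_i^\top B_iJ_i+n\lambda I$ and $K_{ab}$ as in (4), reading transposes as adjoints.

**Proposition 1 (Mean-field gap).** *Replace $|K_{ra}\xi|_r$ by $\max\{|K_{ra}\xi|_r,\ \|A^{-1}J_a^\top\xi\|_\infty\}$ in (8) and (9), and likewise replace $|K_{rf}u|_r$ in the first expression for $\chi$ in (6). Then Lemma 2 and Theorem 1 hold for mean-field networks, with the same constants.*

**Finite networks.** We can also perturb the affine model, as in lazy training [20].

**Proposition 2 (Finite-network gap).** *Suppose that, for all inputs considered, the parameter Jacobian of $f$ has operator norm at most $\Gamma$ and is $\eta$-Lipschitz in $\theta$. Let $\theta_r^\star$ be any stationary point of (1), and compute all diagnostics from the linearization of $f$ at this anchor. If $s<1$ and $\chi<1$, then every stationary point of (2) satisfies (9) on each single input, with $V=M\sqrt{m\kappa}$ and an additional term $C\eta\|\xi\|/(1-s)$. The constant $C$ depends only on $\Gamma,\lambda,\rho,\beta$.*

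For example, $W^{-1/2}\sum_{k\le W}a_k\tanh(w_k^\top x)$ with fixed $\|a_k\|\le1$ and $\|x\|\le1$ has $\Gamma=1$ and $\eta=W^{-1/2}$. Both propositions are proved in Appendix A.7.

## 5 Examples

**(i) The local predictor can fail inside the stable region.** Take one forget sample with logits $(\theta,-\theta)$ and label 2, and let the retain Jacobians be zero. Then $\chi=0$ and $s=\rho/(n\lambda)$. For $s<1$, Theorem 1 is exact and gives $\theta=s(1+\tanh\theta)<2s$. The predictor of [1, Proposition 2] is $s/(1-s)$, which is too large by an unbounded factor as $s\uparrow1$.

**(ii) Freezing the weights creates a false pole.** Take SimNPO with squared loss, $m=c=1$, $\bar\ell_1=0$ and $e_f^-\ne0$. By Lemma 2, for every $\rho$, the forget residual $e$ at a stationary point solves
$$e=e_f^-+\rho\kappa\,\sigma(-\beta e^2/2)\,e.$$
Hence $|e-e_f^-|\le\rho\kappa/\sqrt\beta$. The frozen-weight formula diverges at $\rho\kappa\,\sigma(-\beta(e_f^-)^2/2)=1$.

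**(iii) Cross-leverage is small in high dimension.** Let $f(\Theta,x)=\Theta x$ with $x\in\mathbb R^d$ and $\lambda=1/n$, and use the anchor $\theta_r^\star$. Let the retain data be arbitrary with $\|x_i\|\le1$. Draw the forget inputs independently from $N(0,I/d)$, with any labels.

Since $A\succeq I$, each sum in (6) has the form $\sum_j\|Yx_j\|$ for a fixed matrix with $\|Y\|_F\le\sqrt2$. This sum has mean at most $m\sqrt{2/d}$ and is $\sqrt{2m/d}$-Lipschitz in the underlying standard Gaussians. Gaussian concentration and a union bound give, with probability at least $1-\delta$,
$$\chi\le\frac{2\rho\,\big(m+\sqrt{2m\log(nc/\delta)}\big)}{\sqrt d}.$$
For fixed $\rho$, the error (10) therefore tends to zero in probability if $m^2+m\log(nc)=o(d)$ and $s$ stays below a constant less than $1$.

## 6 Limitations and Discussion

For cross-entropy with $\chi>0$ the formula is approximate, and Theorem 2(c) shows that this is unavoidable. The numerical constants are not optimized. With the anchor $\theta^\star$, the bound includes the error of predicting retraining itself, so it does not vanish as $\rho\to0$.

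Sharpness is proved for GradDiff. For NPO and SimNPO, $L$ may be replaced by any smaller positive bound valid in (3). We do not treat early stopping, projected methods, or objectives without a retain term. Proposition 2 is informative only for small $\eta$, so it does not exclude the distant branches that [1] found in a narrow network. We have run no experiments.

## 7 Conclusion

The leverage description of the unlearning gap extends from ridge regression to cross-entropy and preference objectives, and it holds at every stationary point. Self-leverage below one makes the effective residual unique and computable. Cross-leverage below one bounds the error in transferring that residual to the outputs. Neither threshold can be raised.

## References

[1] X. Zhao, M. Mohammadi Amiri, M. Magdon-Ismail. Loss is not behavior: A unified output-space analysis of gradient-based machine unlearning. arXiv:2610.38784, 2026.

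[2] B. Liu, Q. Liu, P. Stone. Continual learning and private unlearning. CoLLAs, 2022.

[3] R. Zhang, L. Lin, Y. Bai, S. Mei. Negative preference optimization: From catastrophic collapse to effective unlearning. COLM, 2024.

[4] C. Fan et al. Simplicity prevails: Rethinking negative preference optimization for LLM unlearning. 2024.

[5] I. Mavrothalassitis et al. Ascent fails to forget. arXiv:2509.26427, 2025.

[6] W.-K. Chang, R. Khanna. Why some models resist unlearning: A linear stability perspective. arXiv:2602.02986, 2026.

[7] J. Xie, L. Zhang, S. Li. Efficient machine unlearning with minimax optimality. arXiv:2604.05669, 2026.

[8] P. W. Koh, K.-S. Ang, H. Teo, P. Liang. On the accuracy of influence functions for measuring group effects. NeurIPS, 2019.

[9] R. Giordano et al. A Swiss Army infinitesimal jackknife. AISTATS, 2019.

[10] F. Bach. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 2010.

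[11] I. Rubinstein, S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. ICML, 2026. arXiv:2512.12572.

[12] E. Ndiaye, O. Fercoq, A. Gramfort, J. Salmon. Gap safe screening rules for sparsity enforcing penalties. JMLR, 2017.

[13] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. PNAS, 2013.

[14] P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. PNAS, 2019.

[15] V. Jain, F. Koehler, E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. COLT, 2018.

[16] A. Galanis, A. Kalavasis, A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

[17] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT, 2022.

[18] D. Sheldon, N. Young. Hamming approximation of NP witnesses. Theory of Computing, 2013.

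[19] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[20] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[21] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

## Appendix A: Proofs and Detailed Derivations

### A.1 Auxiliary tangent inequalities

Fix a probability measure $p$, with expectation $\mathbb E$ and $L^2$ norm $\|\cdot\|_p$. For bounded mean-zero functions $x\ge-1$ and $y$, put
$$\Omega(x)=\mathbb E[(1+x)\log(1+x)],\qquad\Lambda(y)=\log\mathbb Ee^y,\qquad\mathcal E(x,y)=\Omega(x)+\Lambda(y)-\mathbb E[xy].$$
Then $\mathcal E(x,y)=\mathrm{KL}\big((1+x)p\,\|\,e^{y-\Lambda(y)}p\big)\ge0$.

**Lemma 3.** *Let $0\le\chi<1$, and let $t,b$ have mean zero with $|t|\le\chi$ and $|b|\le1-\chi$. Put $Q=e^\chi(\|b\|_p+\frac\chi2\|t\|_p)^2$. Then $\mathcal E(t+b,t)\le Q$ and $\mathcal E(t,t+b)\le Q$. Consequently, every bounded mean-zero $y$ satisfies*
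$$\Lambda(y)-\Lambda(t)\ge\mathbb E[(t+b)(y-t)]-Q, \tag{13}$$
*and, if $y\ge-1$,*
$$\Omega(y)-\Omega(t)\ge\mathbb E[(t+b)(y-t)]-Q. \tag{14}$$

*Proof.* Since $\log Z\le Z-1$, we have $\mathcal E(x,y)\le\mathbb E\varphi(x,y)$, where
$$\varphi(x,y)=(1+x)\big(\log(1+x)-y-1\big)+e^y.$$
The same inequality, applied to $Z=(1+x)e^{-y}$, gives $\varphi(x,y)\le e^{-y}(1+x-e^y)^2$.

Put $r=e^t-1-t$, so that $0\le r\le\frac12t^2e^{\max(t,0)}$. Pointwise,
$$\varphi(t+b,t)\le e^{-t}(b-r)^2\le e^{|t|}\big(|b|+t^2/2\big)^2.$$
In particular $\varphi(t,t)\le e^{|t|}t^4/4$. Using $e^b-1-b\le b^2$ on $[-1,1]$, we also get
$$\varphi(t,t+b)=\varphi(t,t)+br+e^t(e^b-1-b)\le e^{|t|}\big(t^4/4+|b|t^2/2+b^2\big)\le e^{|t|}\big(|b|+t^2/2\big)^2.$$
Now $t^2\le\chi|t|$ and Minkowski's inequality give both bounds by $Q$.

Finally, (13) and (14) follow from $\mathcal E\ge0$ and the identities
$$\Lambda(y)-\Lambda(t)-\mathbb E[(t+b)(y-t)]=\mathcal E(t+b,y)-\mathcal E(t+b,t),$$
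$$\Omega(y)-\Omega(t)-\mathbb E[(t+b)(y-t)]=\mathcal E(y,t+b)-\mathcal E(t,t+b).\qquad\square$$

### A.2 Proof of Lemma 1

By (3), the function
$$F(x)=\tfrac12\|x\|^2-\rho G(z^\circ-Ku^\circ+K^{1/2}x)$$
is $(1-s)$-strongly convex. Let $\hat x$ be its minimizer, and put $\hat u=\rho g(z^\circ-Ku^\circ+K^{1/2}\hat x)$. The condition $\nabla F(\hat x)=0$ says $\hat x=K^{1/2}\hat u$, so $\hat u$ solves (7).

For any $u$,
$$\nabla F(K^{1/2}u)=K^{1/2}\big(u-\rho g(z^\circ+K(u-u^\circ))\big),$$
and strong convexity gives the stated bound. If $u$ also solves (7), the bound gives $Ku=K\hat u$. Then (7) gives $u=\hat u$. $\square$

### A.3 Proof of Lemma 2

Put
$$\Delta=\theta-\theta^\circ,\qquad\widehat\Delta=A^{-1}J_f^\top(u-u^\circ),\qquad b=A^{-1}J_a^\top\xi.$$
The left side of (8) is $|\langle Ab,\Delta-\widehat\Delta\rangle|$. For squared loss, $\mathcal R$ is quadratic and $\Delta=\widehat\Delta$. So assume cross-entropy.

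We have $\|\widehat\Delta\|_A=V_u$ and, by (6), $|J_r\widehat\Delta|_r\le\chi$. Write
$$\alpha=\|b\|_A=\|\xi\|_{K_{aa}},\qquad\nu=|J_rb|_r=|K_{ra}\xi|_r.$$

**Upper bound.** For $t\in\mathbb R^c$, let $\tilde t$ denote $t$ centered under $p_i$, and let $D_i(t)=\log\mathbb E_{p_i}e^{\tilde t}$. This is the change in $\ell_i$ under a logit shift $t$ from the anchor, minus its linear part. Also $\langle B_it,t'\rangle=\mathbb E_{p_i}[\tilde t\,\tilde t']$. Hence
$$\Phi(x):=n\mathcal R(\theta^\circ+x)-n\mathcal R(\theta^\circ)-\langle J_f^\top u^\circ,x\rangle=\sum_iD_i(J_ix)+\frac{n\lambda}2\|x\|^2.$$
The hypothesis says $\nabla\Phi(\Delta)=A\widehat\Delta$. By convexity,
$$\Phi(\Delta)-\Phi(\widehat\Delta)\le\langle A\widehat\Delta,\Delta-\widehat\Delta\rangle. \tag{15}$$

**Lower bound.** Take $\tau>0$ with $\tau\nu\le1-\chi$. Apply (13) under $p_i$, with the centered versions of $J_i\widehat\Delta$, $\tau J_ib$ and $J_i\Delta$ in the roles of $t$, $b$ and $y$. This gives
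$$D_i(J_i\Delta)-D_i(J_i\widehat\Delta)\ge\langle B_iJ_i(\widehat\Delta+\tau b),J_i(\Delta-\widehat\Delta)\rangle-e^\chi\Big(\tau\|J_ib\|_{B_i}+\frac\chi2\|J_i\widehat\Delta\|_{B_i}\Big)^2.$$
For the ridge term, completing the square gives
$$\frac{n\lambda}2\big(\|\Delta\|^2-\|\widehat\Delta\|^2\big)\ge n\lambda\langle\widehat\Delta+\tau b,\Delta-\widehat\Delta\rangle-\frac{n\lambda}2\tau^2\|b\|^2. \tag{16}$$
Sum these inequalities. Since $\|x\|_A^2=\sum_i\|J_ix\|_{B_i}^2+n\lambda\|x\|^2$, Minkowski's inequality yields
$$\Phi(\Delta)-\Phi(\widehat\Delta)\ge\langle A(\widehat\Delta+\tau b),\Delta-\widehat\Delta\rangle-e^\chi(\tau\alpha+\chi V_u/2)^2.$$

**Choice of $\tau$.** Comparing with (15) and dividing by $\tau$,
$$\langle Ab,\Delta-\widehat\Delta\rangle\le e^\chi\Big(\tau\alpha^2+\chi V_u\alpha+\frac{\chi^2V_u^2}{4\tau}\Big).$$
If $\alpha=0$, then $b=0$ and there is nothing to prove. If $\chi V_u=0$, let $\tau\to0$. Otherwise choose
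$$\frac1\tau=\frac{2\alpha}{\chi V_u}+\frac\nu{1-\chi}.$$
This choice satisfies $\tau\nu\le1-\chi$ and $\tau\alpha^2\le\chi V_u\alpha/2$. The right side is therefore at most
$$e^\chi\Big(2\chi V_u\alpha+\frac{\chi^2V_u^2\nu}{4(1-\chi)}\Big).$$
Use $e^\chi\le1/(1-\chi)$, and repeat the argument with $-\xi$, to obtain (8). $\square$

### A.4 Proof of Theorem 1

Let $z=f_f(\theta)$ and $u=\rho g(z)$. Stationarity says $n\nabla\mathcal R(\theta)=J_f^\top u$. For cross-entropy, (3) gives $\|u\|_{2,\infty}\le\sqrt2\rho$ and $\|\hat u\|_{2,\infty}\le\sqrt2\rho$. So Lemma 2 applies to $\theta$, wherever it lies.

We first prove
$$\|u-\hat u\|_K\le\frac{3\varepsilon V_u}{1-s}. \tag{17}$$
Put $\hat z=z^\circ+K(\hat u-u^\circ)$ and $E=z-z^\circ-K(u-u^\circ)$. Then
$$z-\hat z=K(u-\hat u)+E,\qquad u-\hat u=\rho S(z-\hat z),\qquad S=\int_0^1\nabla^2G(\hat z+t(z-\hat z))\,dt.$$
The matrix $S$ is symmetric and block diagonal, with $S\preceq LI$. For NPO and SimNPO it can be indefinite, so we split it into its positive and negative parts, $S=S_+-S_-$. Define
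$$v_\pm=\rho S_\pm(z-\hat z),\qquad v=v_++v_-,\qquad Y=\|v_+\|_K+\|v_-\|_K.$$
Then $u-\hat u=v_+-v_-$, and both $\|u-\hat u\|_K$ and $\|v\|_K$ are at most $Y$.

Within each block, $v_+$ and $v_-$ are orthogonal, so $\|v_j\|=\|u_j-\hat u_j\|$. For cross-entropy this is at most $2M$. Hence $|K_{rf}v|_r\le2\chi$, which also holds trivially for squared loss.

Let $P=\langle v,z-\hat z\rangle=\rho(z-\hat z)^\top(S_++S_-)(z-\hat z)\ge0$. Since $S_+^2\preceq LS_+$,
$$\|v_+\|_K^2\le\kappa\|v_+\|^2\le sP.$$
Therefore
$$\langle v,E\rangle=P-\|v_+\|_K^2+\|v_-\|_K^2\ge(1-s)P+\|v_-\|_K^2.$$
By Cauchy–Schwarz,
$$Y^2\le\big(\sqrt{sP}+\|v_-\|_K\big)^2\le\Big(\frac s{1-s}+1\Big)\big((1-s)P+\|v_-\|_K^2\big)\le\frac{\langle v,E\rangle}{1-s}.$$
Lemma 2, with $X_a=X_f$ and $\xi=v$, now gives
$$(1-s)Y^2\le2\varepsilon V_uY+\tfrac12\varepsilon^2V_u^2. \tag{18}$$
If $Y>3\varepsilon V_u/(1-s)$, then $(1-s)Y^2>3\varepsilon V_uY\ge2\varepsilon V_uY+3\varepsilon^2V_u^2$. This contradicts (18), so (17) holds.

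Next, write $f_a(\theta)-f_a(\theta_r^\star)-K_{af}\hat u$ as
$$\big[f_a(\theta)-f_a(\theta^\circ)-K_{af}(u-u^\circ)\big]-\big[f_a(\theta_r^\star)-f_a(\theta^\circ)+K_{af}u^\circ\big]+K_{af}(u-\hat u).$$
Lemma 2 bounds the first bracket. It also bounds the second, since $\theta_r^\star$ satisfies its hypothesis with $0$ in place of $u$. For the last term, use (17) and
$$|\langle\xi,K_{af}(u-\hat u)\rangle|\le\|\xi\|_{K_{aa}}\|u-\hat u\|_K.$$
Adding the three bounds proves (9) for every $V\ge V_u+\|u^\circ\|_K$.

It remains to bound $V_u$. For cross-entropy, $V_u\le M\sqrt{m\kappa}$. If $6\varepsilon\le1-s$, then (17) gives $V_u\le\|\hat u-u^\circ\|_K+V_u/2$, so $V_u\le2\|\hat u-u^\circ\|_K$. $\square$

### A.5 Proofs of Corollaries 1 and 2

**Forget outputs.** Let $\xi_j$ be a unit vector in the direction of the $j$th error in (10). Then $\|\xi\|_K\le\sqrt{m\kappa}$ and $|K_{rf}\xi|_r\le\chi/M$. Apply (9) with $V=M\sqrt{m\kappa}$ and divide by $m$. The mean error is at most
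$$M\kappa\Big(\frac{5\varepsilon}{1-s}+\frac{\varepsilon^2\chi}4\Big).$$
Here $M\kappa=2\sqrt2\,s$, $\varepsilon\le2\chi$ and $\varepsilon\chi\le\frac12$. Since $4\sqrt2\,(5+\frac18)<30$, we obtain (10).

**Retain outputs.** Use the notation of Appendix A.3 with $u=\rho g(f_f(\theta))$. Put $q_i=p_i+B_iJ_i\widehat\Delta$, which is a probability vector. Expanding $\mathcal E$ shows that
$$\sum_i\mathrm{KL}\big(q_i\,\|\,p_i(\theta^\circ+x)\big)+\frac{n\lambda}2\|x-\widehat\Delta\|^2=\Phi(x)-\langle A\widehat\Delta,x\rangle+\text{const}.$$
This function is minimized at $x=\Delta$. By Lemma 3 with $b=0$, its value at $x=\widehat\Delta$ is at most $e^\chi\chi^2V_u^2/4$. Pinsker's inequality then gives $\sum_i\|p_i(\theta)-q_i\|_1^2\le\varepsilon^2V_u^2$.

Also $\|B_it\|_1=\mathbb E_{p_i}|\tilde t|\le\|t\|_{B_i}$ and $\sum_iJ_i^\top B_iJ_i\preceq A$. Hence
$$\sum_i\|B_iK_{if}(u-\hat u)\|_1^2\le\|u-\hat u\|_K^2.$$
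The triangle inequality and (17) give (11).

**Single branch.** For $\|u\|_{2,\infty}\le\sqrt2\rho$, let $\theta(u)$ solve $n\nabla\mathcal R=J_f^\top u$. By strong convexity, it exists, is unique and is smooth in $u$.

Apply Lemma 2 at $x_i$ with $\xi=\mathbf 1_k-p_i$. We have $\|\xi\|_{K_{ii}}\le\sqrt h$ and, by Cauchy–Schwarz, $|K_{ri}\xi|_r\le h$. This gives
$$|J_r(\theta(u)-\theta^\circ)|_r\le T:=\chi+2\omega+\omega^2/4.$$
So every retain probability at $\theta(u)$ is at least $e^{-2T}$ times its value at the anchor. Since $\mathrm{Var}_q(x)=\min_a\mathbb E_q(x-a)^2$, it follows that $n\nabla^2\mathcal R(\theta(u))\succeq e^{-2T}A$.

Take two stationary points, with forget outputs $z,z'$. They equal $\theta(u)$ and $\theta(u')$ for $u=\rho g(z)$ and $u'=\rho g(z')$. Integrating $J_f(n\nabla^2\mathcal R(\theta(\cdot)))^{-1}J_f^\top$ along the segment from $u'$ to $u$ gives
$$z-z'=\bar K(u-u'),\qquad0\preceq\bar K\preceq e^{2T}K.$$
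As before, $u-u'=\rho S(z-z')$ with $S\preceq LI$. So $x=\bar K^{1/2}(u-u')$ satisfies
$$\|x\|^2=\rho\,x^\top\bar K^{1/2}S\bar K^{1/2}x\le se^{2T}\|x\|^2.$$
Since $se^{2T}<1$, we get $x=0$. Hence $z=z'$ and $u=u'$, and the two points coincide.

Because $G$ is Lipschitz, $\mathcal U_\rho$ is coercive. So a stationary point exists, and every gradient-flow trajectory is bounded with only stationary limit points. Uniqueness then forces convergence.

The hypothesis persists for all $\rho'\le\rho$. The corresponding stationary points are uniformly bounded and have a closed graph, so they depend continuously on $\rho'$. $\square$

### A.6 Proof of Theorem 2

All samples below have logits of the form $(t,-t)$. The loss is $\log(2\cosh t)-t$ for label 1 and $\log(2\cosh t)+t=\log(1+e^{2t})$ for label 2.

**Part (a).** Partition asks whether given integers $a_0,\dots,a_N$ admit signs $\varsigma_j\in\{\pm1\}$ with $\sum_ja_j\varsigma_j=0$. It is NP-complete [21].

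Fix a rational $s_0\in(1,\bar s)$, and let $W(t)=t^2/2-s_0\log\cosh t$. Its global minimizers are $\pm t_0$, where $t_0$ is the positive root of $t_0=s_0\tanh t_0$. We have $W''(t_0)=1-t_0/(\sinh t_0\cosh t_0)>0$, and $W$ grows quadratically. So there is a constant $c_0>0$ with
$$W(t)-W(t_0)\ge c_0(|t|-t_0)^2\quad\text{for all }t.$$

*Construction.* Let $N\ge1$ and $N'=\lceil9(N+2)/\gamma\rceil$. Let $\Pi$ be the orthogonal projector onto
$$\mathcal V=\Big\{z\in\mathbb R^{N+1+N'}:\ \sum_{j=0}^Na_jz_j=0,\quad z_{N+1}=\dots=z_{N+N'}=z_1\Big\}.$$
It is rational and computable in polynomial time. A sample with feature $x$ has $t=x^\top\theta$.

The retain set is one sample with feature $0$. The forget set contains each row $x_j$ of $\Pi$ twice, once with each label. It also contains one sample with feature $\eta x_0$ and label 2. Set $\lambda=1/n$ and $\rho=s_0/2$. Choose a rational $\eta\in(0,1]$ of polynomial bit length with
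$$s_0(1+\eta^2/2)\le\bar s,\qquad\frac{s_0\eta}{c_0}\le\frac{t_0}{2\|a\|_1+2}.$$
Then $\theta_r^\star=0$, $A=I$ and $\chi=0$. Also $J_f^\top J_f=4\Pi+2\eta^2x_0x_0^\top$, so $s\le\bar s$.

*The minimizers.* A global minimizer lies in $\mathcal V$, since projecting onto $\mathcal V$ preserves the logits and reduces the norm. On $\mathcal V$, up to a constant,
$$n\,\mathcal U_\rho(z)=\sum_jW(z_j)-T(z_0),\qquad T(t)=\frac{s_0}2\log(1+e^{2\eta t}).$$
The function $T$ is strictly increasing and $s_0\eta$-Lipschitz.

Suppose the Partition instance is solvable. Then $\mathcal V$ contains a vector with entries $\pm t_0$ whose zeroth entry is $t_0$. Let $z$ be a global minimizer, let $\varsigma$ be its sign vector (with $\operatorname{sign}0=1$), and put $r=\|z-t_0\varsigma\|$. Comparing objective values gives
$$c_0r^2\le T(z_0)-T(t_0).$$
It follows that $z_0\ge t_0$, so $\varsigma_0=1$, and then that $r\le s_0\eta/c_0$. Hence
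$$t_0\Big|\sum_{j\le N}a_j\varsigma_j\Big|\le\|a\|_1r<t_0.$$
The sum is an integer, so it is zero, and $\varsigma$ solves Partition. In addition, every $|z_j|$ lies in $[t_0/2,3t_0/2]$.

*Reading one sign.* Let $Z$ be the forget gap of $z$, and let $Z'$ be its $4N'$ entries that come from the copies of $z_1$. Then $\|Z'\|^2\ge N't_0^2$, while the remaining entries have squared norm at most $9(N+2)t_0^2$. So $\|Z\|^2\le(1+\gamma)\|Z'\|^2$.

The corresponding entries $\widehat Z'$ of the algorithm's output therefore satisfy $\|\widehat Z'-Z'\|<\|Z'\|$, which implies $\langle\widehat Z',Z'\rangle>0$. Since $Z'$ is $z_1$ times a known sign pattern, this reveals $\varsigma_1$.

Replace $a_0,a_1$ by the single integer $a_0+\varsigma_1a_1$, and repeat until one integer remains. If the original instance is solvable, so is every later one, and the last integer is $0$. If it is unsolvable, the last integer is a signed sum of the inputs, whatever signs were chosen, and is nonzero. This decides Partition in polynomial time.

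**Part (b).** Let $\theta\in\mathbb R$. The forget sample has $t=\theta$ and label 2. There are two retain samples with $t=a\theta$ and opposite labels. Put $\lambda'=n\lambda$, and choose
$$a=\frac\chi{2s},\qquad\rho=s(2a^2+\lambda').$$
Then $\theta_r^\star=0$, $A=2a^2+\lambda'$ and $\kappa=2/A$. The self-leverage number is $\rho/A=s$, and the cross-leverage number is $2\rho a/A=\chi$. As $\lambda'\to0$, $\rho$ and the leverage matrices converge.

We have $\rho\ge a\chi$. So, for $\theta>0$,
$$n\,\mathcal U_\rho(\theta)\le2\log2-2a(\chi-1)\theta+\lambda'\theta^2/2.$$
The minimum therefore tends to $-\infty$ as $\lambda'\to0$. On any fixed bounded interval the objective stays bounded, so every global minimizer satisfies $|\theta|\to\infty$.

**Part (c).** Keep the same forget sample, and let $\tanh b=\frac13$. Instance $+$ has three retain samples with $t=b+a\theta$ and labels $1,1,2$. Instance $-$ has three with $t=-b+a\theta$ and labels $1,2,2$. Choose
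$$a=\frac{3\chi}{8s},\qquad n\lambda=\frac{8a^2}3,\qquad\rho=\frac{16a^2s}3.$$
In both instances $\theta_r^\star=0$, the retain probabilities are $\frac23$ and $\frac13$ in some order, and $A=16a^2/3$. The Jacobians agree, so all leverage matrices agree. The two leverage numbers are $\rho/A=s$ and $8\rho a/(3A)=\chi$.

Write $y=\tanh(a\theta)$. By the addition formula for $\tanh$, stationarity is $\Psi_\pm(\theta)=0$, where
$$\Psi_\pm(\theta)=\frac{n\,\mathcal U_\rho'(\theta)}A=\frac\theta2+\frac y{2a(1\pm y/3)}-s(1+\tanh\theta).$$
The middle term has derivative $\frac9{16}\operatorname{sech}^2(\pm b+a\theta)$, so $\frac14\le\Psi_\pm'\le\frac{17}{16}$. Since $\Psi_\pm(0)=-s$, each instance has a unique stationary point, and $\theta_\pm\ge16s/17$.

At $\theta_-$ we have $y\ge\tanh(6\chi/17)\ge\chi/3$. Therefore
$$-\Psi_+(\theta_-)=\Psi_-(\theta_-)-\Psi_+(\theta_-)\ge\frac{y^2}{3a}\ge\frac{8s\chi}{81}.$$
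The distance between the two forget gaps is
$$\sqrt2\,(\theta_+-\theta_-)\ge\sqrt2\cdot\frac{16}{17}\cdot\frac{8s\chi}{81}>\frac{s\chi}8.\qquad\square$$

### A.7 Proofs of Propositions 1 and 2

**Mean-field networks.** Let $\mu$ satisfy (12), and put $\Delta=d\mu/d\mu^\circ-1$. Both log-densities in (12) are bounded, so $\Delta$ and $\log(1+\Delta)$ are bounded. The function $\Delta$ has mean zero under $\mu^\circ$, and
$$f(\mu,x)=f(\mu^\circ,x)+J(x)\Delta$$
holds exactly. The functions $\widehat\Delta$ and $b$ of Appendix A.3 are finite linear combinations of centered coordinates of the $\psi(\cdot,x)$, so they are bounded too.

Define $\Phi(x)=\sum_iD_i(J_ix)+n\lambda\Omega(x)$, with $\Omega$ taken under $\mu^\circ$. Subtracting (12) for $\mu^\circ$ from (12) for $\mu$ gives
$$n\lambda\log(1+\Delta)+\sum_iJ_i^\top\nabla D_i(J_i\Delta)=A\widehat\Delta+\text{const}.$$
The modified definition of $\chi$ gives $|\widehat\Delta|\le\chi$. So convexity of the $D_i$ and of $x\log x$ yields (15).

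With the modified $\nu$, the condition $\tau\nu\le1-\chi$ also gives $|\tau b|\le1-\chi$. We may therefore replace (16) by $n\lambda$ times (14):
$$n\lambda\big(\Omega(\Delta)-\Omega(\widehat\Delta)\big)\ge n\lambda\langle\widehat\Delta+\tau b,\Delta-\widehat\Delta\rangle-n\lambda e^\chi\Big(\tau\|b\|_{\mu^\circ}+\frac\chi2\|\widehat\Delta\|_{\mu^\circ}\Big)^2.$$
Minkowski's inequality gives the same summed lower bound as in Appendix A.3, and Lemma 2 follows. Appendix A.4 uses only Lemmas 1 and 2, the bounds (3), and Cauchy–Schwarz, so it applies unchanged.

**Finite networks.** The stationarity equations give $\|\theta\|,\|\theta_r^\star\|\le\sqrt2\,\Gamma(1+\rho)/\lambda$. Let $D$ be twice this bound. At $\theta$, the network and its linearization have Jacobians within $\eta D$ and outputs within $\eta D^2/2$.

By (3), the maps $\nabla\ell_i$ and $g_j$ are bounded by $\sqrt2$ and are $(1+\beta)/2$-Lipschitz. So the unlearning objective of the linearized model has gradient norm at most $C_1\eta$ at $\theta$, where
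$$C_1=(1+\rho)\big(\sqrt2D+\Gamma(1+\beta)D^2/4\big).$$

Now work in the linearized model, whose retrained optimum is $\theta_r^\star$. Put $u=\rho g(f_f(\theta))$, and let $\theta(u)$ be as in Appendix A.5. Strong convexity gives $\|\theta-\theta(u)\|\le C_1\eta/\lambda$. Hence
$$\zeta:=\|\theta-\theta(u)\|_A\le\sqrt{n(\lambda+\Gamma^2/2)}\;C_1\eta/\lambda.$$
Applying Lemma 2 to $\theta(u)$ shows that (8) holds for $\theta$ with $2\varepsilon V_u+\zeta$ in place of $2\varepsilon V_u$. The same replacement in (18) gives $Y\le(3\varepsilon V_u+\zeta)/(1-s)$.

So (9) gains at most $2\zeta\|\xi\|_{K_{aa}}/(1-s)$. For a single input, $\|\xi\|_{K_{aa}}\le\Gamma\|\xi\|/\sqrt{n\lambda}$, and the factors of $n$ cancel. Returning to the network's outputs adds at most $\eta D^2\|\xi\|/2$. $\square$
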